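# From Oblivious to Adaptive Triggers: The Optimal Audit Factor in Minimax Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for minimax backdoor removal are stated for a trigger fixed in advance, but an attacker can choose the trigger after seeing the repaired model. We study the cost of closing this gap in an arbitrary minimax problem with loss in $[0,1]$. Suppose that $r$ samples give excess risk $\alpha$ against fixed triggers on every distribution. Suppose also that maximizing over triggers on $b$ fresh samples overstates the risk of any fixed ensemble by at most $a$ in expectation. For $k=\min\{r,b\}$ and $n\ge\max\{2r,16b\log_2^2(2k)\}$ samples, we prove that bagging has expected excess risk at most

$$\alpha+6\Lambda a+\frac{4r}{n}+\frac1r,\qquad \Lambda=1+\frac{\ln k}{\ln(n/b)},$$

against adaptive triggers. No convexity, smoothness or capacity bound is assumed. We then prove that the factor $\Lambda$ is optimal in the worst case. Throughout the same range, some finite problem with $\alpha=r^{-1/2}$ forces excess risk $\Omega(\min\{1,\Lambda a\})$ on every algorithm that outputs an ensemble of its models. Finally, the factor disappears when each player satisfies two-sided uniform convergence with the other held fixed, even if joint uniform convergence fails.

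## 1 Introduction

A backdoored classifier behaves normally until its input is modified by a trigger (Gu et al., 2017). Zeng et al. (2022) formulate its repair as a minimax problem on a small clean set: the inner player synthesizes a trigger and the outer player unlearns it. Their solver, I-BAU, accounts for the dependence between the two players. They then ask whether robustness obtained on the clean set carries over to unseen data.

Their bounds are stated for one fixed trigger and hold uniformly over models. For additive triggers entering a linear first layer, one can also cover all triggers by absorbing the trigger into the weights. That device is unavailable for general trigger mechanisms, including the non-additive ones against which they test I-BAU. Covering all triggers matters, because a repaired model can be attacked again with a modified trigger (Zhu et al., 2024).

This suggests a statistical question about the dependence between the players. Suppose that we can learn against each fixed trigger, and that we can audit each fixed predictor against all triggers. How many samples are needed to learn against a trigger that responds to the learned predictor?

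A stability argument requires the *product* of the two sample sizes. We show that their *sum* suffices, up to logarithmic and accuracy factors, and we determine how much the audit error must be amplified. All results concern expected risk and losses in $[0,1]$.

- **A bound without model capacity.** For any base algorithm, the adaptive risk of its bagged version is bounded by an empirical minimax risk, an audit term and a subsampling term (Theorem 1).
- **A general reduction.** A distribution-free guarantee against fixed triggers becomes a guarantee against adaptive triggers, with the audit error multiplied by $O(\Lambda)$ (Theorem 2).
- **A matching lower bound.** No algorithm improves the order of $\Lambda$ on all problems (Theorem 3). Thus, when $r=b$ and the audit error is a small constant, the worst-case sample complexity is a power of $b$ strictly greater than one.
- **Separate uniform convergence suffices.** Under this stronger assumption there is no amplification (Theorem 4).

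## 2 Related Work

**Generalization in Minimax Learning.** Earlier analyses follow two main routes. **1)** *Stability.* Farnia and Ozdaglar (2021) and Lei et al. (2021) analyze gradient methods under curvature conditions. The latter distinguish weak from strong risks, which correspond to our oblivious and adaptive risks. Ozdaglar et al. (2022) obtain strong guarantees for stable algorithms, mainly for smooth problems with a concave inner player. **2)** *Joint uniform convergence.* Montasser, Shao and Abbe (2024) treat shared transformations through the VC dimension of the composed class. They prove a matching worst-case lower bound for proper learners and leave open whether improper learners can do better. Theorem 4 and the example in Section 4 show that they can.

**Bagging and Robustness.** **1)** *Stability.* Bagging (Breiman, 1996) stabilizes any algorithm with bounded outputs (Soloff et al., 2024). **2)** *Evasion attacks.* Robust learning can require improper predictors (Montasser et al., 2019). The closest work to ours is Montasser (2026), who proves that bagged robust empirical risk minimizers learn VC classes with linear sample complexity. Hanneke and Shaeiri (2026) obtain optimal VC rates. From Montasser we borrow the idea of applying a fixed-attack guarantee to the empirical distribution. His leave-one-out analysis uses the fact that evasion risk is an average of pointwise suprema, so its audit error is zero. A shared trigger couples the test points, and this coupling is what our upper and lower bounds address.

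## 3 Problem Formulation

**Attack model.** A problem consists of an example space $\mathcal Z$, a model set $\Theta$, a trigger set $\Delta$, and a loss $L:\Theta\times\Delta\times\mathcal Z\to[0,1]$. For additive backdoors, $L(\theta,\delta,(x,y))$ is the loss of $f_\theta(x+\delta)$ on label $y$. We allow any $L$, subject to the usual measurability conventions.

An *ensemble* $p$ is a probability distribution on $\Theta$, with loss $L(p,\delta,z)=\mathbb E_{\theta\sim p}L(\theta,\delta,z)$. The attacker knows $p$, and a member is drawn afresh for each input. For a distribution $D$, put

$$H_D(p,\delta)=\mathbb E_{z\sim D}L(p,\delta,z),\qquad R_D(p)=\sup_{\delta}H_D(p,\delta),\qquad \mathrm{OPT}(D)=\inf_{\theta}R_D(\theta).$$

A sample used as a distribution stands for its empirical distribution. Subsets of a sample are subsets of its positions. Note that $R_D(p)$ is convex in each of $p$ and $D$.

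**Defense goal.** An algorithm $A$ maps clean samples to an ensemble and may use a fixed poisoned model. It is *$(r,\alpha)$-oblivious* if, for every $D$,

$$\sup_\delta\ \mathbb E_{S\sim D^r}H_D(A(S),\delta)\le \mathrm{OPT}(D)+\alpha. \tag{1}$$

The defender wants to control the *adaptive risk* $\mathbb E_S R_D(A(S))$, in which the supremum is inside the expectation.

**Separate guarantees for the two players.** To audit a fixed ensemble, one finds its worst trigger on fresh samples. The *audit gap* is

$$a(b)=\sup_{p,D}\big(\mathbb E_{T\sim D^b}R_T(p)-R_D(p)\big).$$

By convexity, it is nonnegative and nonincreasing in $b$. For the outer player, define

$$u(r)=\sup_{\delta,D}\ \mathbb E_{S\sim D^r}\sup_\theta\big(H_D(\theta,\delta)-H_S(\theta,\delta)\big).$$

This is the quantity controlled by Rademacher bounds for a fixed trigger. A minimizer $\hat\theta$ of $R_S$ is $(r,u(r)+a(r))$-oblivious, because

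$$\mathbb E H_D(\hat\theta,\delta)\le\mathbb E\inf_\theta R_S(\theta)+u(r)\le\mathrm{OPT}(D)+a(r)+u(r).$$

## 4 Algorithm

**Why a single minimax solution is not enough.** The following example adapts the proper-learning obstructions of Montasser et al. (2019, 2024).

The inputs are $1,\dots,2M$, all labeled $+1$, and triggers are additive with $|\delta|\le1/2$. Assign a distinct offset $c_Y\in(0,1/2)$ to each set $Y$ of $M$ inputs. Model $\theta_Y$ predicts $-1$ exactly on $Y+c_Y$. Its loss is $\mathbf 1[\delta=c_Y]\mathbf 1[z\in Y]$, so $R_D(\theta_Y)=D(Y)$. Fixing either player leaves at most two loss functions.

Let $D$ be uniform on a random set of $M$ inputs, so that $\mathrm{OPT}(D)=0$. Given at most $M/2$ samples, each input lies in the support with probability at least $1/3$. Every rule returning a single model therefore has adaptive risk at least $1/3$ for some $D$.

**Proposed algorithm.** We use subsampled bagging.

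> **Algorithm 1: Bagged unlearning**
>
> **Input:** a clean sample $S$ and a base algorithm $A$ taking $r\le|S|$ examples.
>
> 1. Draw $r$ distinct positions $J$ of $S$ uniformly, in random order.
> 2. Run $A$ on $S_J$.
>
> **Output:** the averaged ensemble $\mathrm{Bag}_A(S)=\mathbb E_J\,A(S_J)$.

Our theorems concern the exact average. If $\Delta$ is finite, replacing it by $q$ independent runs adds at most $\sqrt{\ln|\Delta|/(2q)}$ to the expected risk, by Hoeffding's maximal inequality.

## 5 Theoretical Analysis

**Generalization Bound for Any Base Algorithm:** The first result places no condition on $A$. In particular, $A$ may be I-BAU with an inexact inner solver.

**Theorem 1.** *Let $1\le r,b\le N$, $\lambda\ge2$ and $K\ge0$ be integers, and let $n\ge N+K(\lambda-1)b$. For every $D$ and every algorithm $A$ taking $r$ examples,*

$$\mathbb E_{S\sim D^n}R_D(\mathrm{Bag}_A(S))\le \mathbb E_{U\sim D^N}R_U(\mathrm{Bag}_A(U))+(K+1)a(b)+\frac rN+\frac{rb}{N\lambda^K}.$$

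The case $K=0$ is the stability argument. It requires a subsample to miss all $b$ audit points, and hence $N\gg rb$. The proof instead lets the two sets overlap and removes the overlap in stages. Each stage divides the expected overlap by $\lambda$ and costs one audit gap. Details are in Appendix A.1.

**From Oblivious to Adaptive Triggers:** For the next two theorems, let $r,b,n$ be positive integers with

$$k=\min\{r,b\},\qquad n\ge\max\{2r,\ 16b\log_2^2(2k)\},\qquad \Lambda=1+\frac{\ln k}{\ln(n/b)}. \tag{2}$$

**Theorem 2.** *Assume (2), and let $A$ be $(r,\alpha)$-oblivious. There is an algorithm $A'$, which calls $A$ once on a data-independent resampling of its input, such that for every $D$,*

$$\mathbb E_{S\sim D^n}R_D(\mathrm{Bag}_{A'}(S))-\mathrm{OPT}(D)\le\alpha+6\Lambda a(b)+\frac{4r}n+\frac1r.$$

For example, suppose that $\alpha\le\varepsilon\le1$, $r\ge1/\varepsilon$ and $a(b)\le\varepsilon/\log_2(2r)$. Then excess risk $O(\varepsilon)$ is attained with

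$$n=O\big(r/\varepsilon+b\log^2(2r)\big)$$

samples. The proof is in Appendix A.2.

**Lower Bound for All Algorithms:** The repeated payment of the audit gap is unavoidable.

**Theorem 3.** *There is a universal $c>0$ with the following property. For all $r,b,n$ satisfying (2) and all $a\in(0,1]$, there is a finite problem such that:*

1. *it has an $(r,r^{-1/2})$-oblivious algorithm, and $u(r)\le r^{-1/4}$;*
2. *$a(b)\le a$;*
3. *for every algorithm $A$ mapping $n$ examples to an ensemble on $\Theta$, some $D$ has $\mathrm{OPT}(D)=0$ and*
$$\mathbb E_{S\sim D^n}R_D(A(S))\ge c\min\{1,\Lambda a\}.$$

For $\alpha\ge r^{-1/2}$, Theorems 2 and 3 match up to constants whenever $\Lambda a\gtrsim\alpha+r/n$.

To illustrate, fix $a,\gamma>0$ and let $r=b\to\infty$, with $\alpha=b^{-1/2}$ and $n=\lceil b^{1+\gamma}\rceil$. The optimal worst-case excess risk is then

$$\Theta\big(\min\{1,\ (1+1/\gamma)a\}\big).$$

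Equivalently, for a sufficiently small fixed target $\varepsilon$ and sufficiently small fixed $a/\varepsilon$, the worst-case sample complexity is $b^{1+\Theta(a/\varepsilon)}$.

In the hard problem, a trigger loses strength logarithmically with its overlap with the points stored by a model. A random graph prevents the learner from guessing unseen data points and keeps the audit gap small. The proof is in Appendix A.3.

**Bound Under Separate Uniform Convergence:** Define the stronger, two-sided audit error

$$\bar a(r)=\sup_{\theta,D}\ \mathbb E_{T\sim D^r}\sup_\delta\big|H_D(\theta,\delta)-H_T(\theta,\delta)\big|.$$

**Theorem 4.** *Suppose that $R_T(A(T))\le\inf_\theta R_T(\theta)+\xi$ for every sample $T$ of size $r$. Then, for every $D$,*

$$\mathbb E_{S\sim D^{2r}}R_D(\mathrm{Bag}_A(S))\le\mathrm{OPT}(D)+2u(r)+2\bar a(r)+\xi.$$

The proof is in Appendix A.4.

## 6 Evaluation

We evaluate the bounds analytically in two attack settings.

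**Shared Triggers:** Let the loss be binary. Suppose that the loss class has VC dimension at most $d_1$ for each fixed trigger, and at most $d_2$ for each fixed model. The classical VC bound and Theorem 4 give excess risk

$$O\Big(\sqrt{(d_1+d_2)/n}\Big)+\xi.$$

The joint VC dimension plays no role. In the example of Section 4, $d_1=d_2=1$ and the joint dimension is $M$.

**Non-additive and Multi-trigger Attacks:** Let the attacker choose a key from a finite set $\mathcal K$, and then choose, separately for each example, any modification that the key allows. A key can be a quantized pattern, a quantized warping field (Nguyen and Tran, 2021), or a list of patterns. The per-example choice covers input-aware attacks (Nguyen and Tran, 2020).

Here $\bar a$ can be large. However, for fixed $p$, the risk is a maximum of $|\mathcal K|$ expectations of $[0,1]$-valued functions, so $a(b)\le\sqrt{\ln|\mathcal K|/(2b)}$. For $N\ge\max\{r,2\}$, apply Theorem 1 with $n=2N$, $\lambda=2$, $K=\lceil\log_2N\rceil$ and $b=\lfloor N/K\rfloor$. The generalization gap is at most

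$$O\left(\sqrt{\frac{\ln|\mathcal K|\,\log^3N}{N}}\right)+\frac{2r}N$$

for every architecture, poisoned model and base solver.

## 7 Conclusion

For bounded losses, learning against fixed triggers and auditing fixed ensembles together suffice for learning against adaptive triggers. In the range (2), the audit error is amplified by a factor of order $\Lambda$ in the worst case, and bagging attains this factor. The hard problem is combinatorial and does not show that ordinary networks incur the same cost. Whether the term $r/n$ in Theorem 2 can be removed remains open.

## A Appendix

### A.1 Generalization Bound for Any Base Algorithm

We use the comparison of Hoeffding (1963) in the following form.

**Lemma 1.** *Let $\Phi$ be convex on the probability vectors over $[w]$, and let $b\le w$. If $T$ is a uniform $b$-subset and $T'$ consists of $b$ independent uniform draws, then $\mathbb E\Phi(T)\le\mathbb E\Phi(T')$.*

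*Proof.* Extend the distinct elements of $T'$ uniformly to a $b$-subset $T$. By symmetry, $T$ is uniform, and the conditional mean of the empirical distribution of $T'$ given $T$ is uniform on $T$. Apply Jensen's inequality. ∎

Consequently, for any fixed sample $W$, any fixed ensemble $p$, and a uniform $b$-subset $T$ of $W$,

$$\mathbb E_TR_T(p)\le R_W(p)+a(b). \tag{3}$$

The ensemble in (3) may depend on $W$. The proof of Theorem 1 has four steps.

**Step (I): Interpolating Ensembles.** A *state* is a triple $(s,w,\nu)$, where $\nu$ is a distribution on integers $t$ satisfying $0\le t\le\min\{r,w\}$ and $r-t\le s$. Write $\mu(\nu)$ for its mean.

Given samples $X,W$ of sizes $s,w$, draw $t\sim\nu$. Choose a uniform $t$-subset of $W$ and, independently, a uniform $(r-t)$-subset of $X$. Run $A$ on their union in random order. Let $P_\nu(X,W)$ be the averaged ensemble, and put

$$\Psi(s,w,\nu)=\mathbb E\,R_W(P_\nu(X,W)),\qquad (X,W)\sim D^{s+w}.$$

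The empirical term in Theorem 1 is $\Psi(0,N,\nu)$ for the point mass $\nu$ at $r$.

**Step (II): Shrinking the Evaluation Set.** Let $w\ge b$. Let $\nu'$ be the law of the number of chosen positions that fall in a fixed $b$-subset of $W$. We claim that

$$\Psi(s+w-b,b,\nu')\le\Psi(s,w,\nu)+a(b),\qquad \mu(\nu')=\mu(\nu)\,b/w. \tag{4}$$

The formula for the mean is immediate. Applying (3) conditionally on $X,W$ gives

$$\mathbb E R_T(P_\nu(X,W))\le\Psi(s,w,\nu)+a(b).$$

The data are i.i.d. and $P_\nu$ is symmetric in $W$, so we may take $T$ to be the last $b$ positions of $W$. Let $X'$ list the other $s+w-b$ examples. Permuting $X'$ before forming the ensemble does not change the expectation on the left.

Now average the ensemble over these permutations. Given that $t'$ chosen positions lie in $T$, they form a uniform $t'$-subset of $T$, and the rest form an independent uniform subset of $X'$. The average is therefore $P_{\nu'}(X',T)$. Convexity of $R_T$ proves (4).

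**Step (III): Growing the Evaluation Set.** For a state $(s,b,\nu)$ and $w\ge b$, we claim that

$$\Psi(s,w,\nu)\le\Psi(s,b,\nu)+\mu(\nu)\left(\frac1b-\frac1w\right). \tag{5}$$

Fix $X,W,\delta$, and let $T$ be a uniform $b$-subset of $W$. Compare

$$H_W(P_\nu(X,W),\delta)\qquad\text{and}\qquad\mathbb E_TH_T(P_\nu(X,T),\delta).$$

Both average the same $[0,1]$-valued function of an ordered training set $J$ and an evaluation position $i$ in $W$. The law of $J$ is the same in both.

Condition on $J$, with $t$ of its positions in $W$. The event $i\in J$ has probability $t/w$ in the first average and $t/b$ in the second. In both, $i$ is uniform on $J\cap W$ given this event, and uniform on $W\setminus J$ given its complement. The conditional laws thus have total variation distance $t/b-t/w$. Hence

$$H_W(P_\nu(X,W),\delta)\le\mathbb E_TR_T(P_\nu(X,T))+\mu(\nu)(1/b-1/w).$$

Taking the supremum over $\delta$ and then the expectation proves (5).

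**Step (IV): Proof of Theorem 1.** Apply (4) to the initial state. This gives a state $(N-b,b,\nu_0)$ with mean $\mu_0=rb/N$.

Repeat the following $K$ times: grow the evaluation set to size $\lambda b$ by (5), then shrink it to size $b$ by (4). After $j$ rounds the mean is $\mu_j=\mu_0\lambda^{-j}$. The growth steps cost

$$\sum_{j<K}\frac{\mu_j}b\left(1-\frac1\lambda\right)\le\frac rN$$

in total. With $s=N-b+K(\lambda-1)b\le n$, we obtain

$$\Psi(s,b,\nu_K)\le\mathbb E R_U(\mathrm{Bag}_A(U))+(K+1)a(b)+r/N.$$

For $|S|=n$, the ensemble $P_{\nu_K}(S,T)$ is the average of $P_{\nu_K}(X,T)$ over the $s$-subsets $X$ of $S$. Convexity gives $\Psi(n,b,\nu_K)\le\Psi(s,b,\nu_K)$.

Moreover, $P_{\nu_K}(S,T)$ is a mixture placing weight $\nu_K(0)\ge1-\mu_K$ on $\mathrm{Bag}_A(S)$. Since $T$ is independent of $S$, Jensen's inequality yields

$$\mathbb E R_D(\mathrm{Bag}_A(S))\le\mathbb E R_T(\mathrm{Bag}_A(S))\le\Psi(n,b,\nu_K)+\mu_K.$$

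Combining these bounds proves the theorem. ∎

### A.2 From Oblivious to Adaptive Triggers

Set $N=\lceil n/2\rceil$, $\lambda=\lfloor\sqrt{n/b}\rfloor\ge4$ and $K=\lceil2\log_\lambda k\rceil$. Then $r,b\le N$ and $K\le\log_2(2k)$. By (2), $K\lambda b\le n/4$, so Theorem 1 applies.

Define $A'(z_1,\dots,z_r)$ as follows. Draw $r$ independent uniform elements of $[N]$, and rename their distinct values $1,2,\dots$ in order of first appearance. If the resulting sequence is $j_1,\dots,j_r$, run $A(z_{j_1},\dots,z_{j_r})$. Identify $A'$ with its averaged output.

Given their pattern of repetitions, the distinct values among independent uniform draws form a uniform tuple without repetition. For $|U|=N$, it follows that

$$\mathrm{Bag}_{A'}(U)=\mathbb E_{J\sim U^r}A(J).$$

Applying (1) to the empirical distribution $U$ gives $R_U(\mathrm{Bag}_{A'}(U))\le\mathrm{OPT}(U)+\alpha$. Also,

$$\mathbb E\,\mathrm{OPT}(U)\le\inf_\theta\mathbb E R_U(\theta)\le\mathrm{OPT}(D)+a(b).$$

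By Theorem 1, the excess risk is at most

$$\alpha+(K+2)a(b)+\frac rN+\frac{rb}{Nk^2}.$$

The last term is at most $r/N$ when $k=b$, and at most $1/r$ when $k=r$. Finally, $\lambda\ge(n/b)^{1/3}$, so $K+2\le3+6\ln k/\ln(n/b)\le6\Lambda$. This proves Theorem 2. ∎

### A.3 Lower Bound

Set

$$\rho=n/b,\quad s=\max\{2,k^{1/4}\},\quad \ell=\ln s,\quad M=4n,\quad Q=16^M,\quad m=M\lceil\ell\rceil^8,\quad \eta=6\sqrt{M/m}.$$

By (2), $\rho\ge16$ and $M\ge64$. All implicit constants below are universal.

#### A.3.1 Construction

For a graph on $[Q]$, let $\Gamma(z)$ be the neighborhood of $z$. Put $\omega(z,z)=0$. For $z\ne x$, put $\omega(z,x)=-1$ if the vertices are adjacent and $+1$ otherwise.

**Lemma 2.** *There is a graph on $[Q]$ with the following properties.*

- *(G1) For every set of $j<M$ vertices, the number of other vertices adjacent to none of them lies in $[\tfrac12Q2^{-j},\,2Q2^{-j}]$.*
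- *(G2) If $\|f\|_\infty,\|g\|_\infty\le1$ and $\|f\|_1,\|g\|_1\le m$, then $\big|\sum_{z,x}f(z)g(x)\omega(z,x)\big|\le\eta m^2$.*

*Proof.* Include each edge independently with probability $1/2$.

The count in (G1) is binomial. Its mean lies between $\frac34Q2^{-j}$ and $Q2^{-j}$ and is at least $8^M$. By Chernoff's inequality and a union bound, (G1) fails with probability at most $2Q^M\exp(-8^M/18)<1/2$.

For (G2), bilinearity and sign symmetry reduce the claim to an upper bound at extreme points. These are $\{-1,0,1\}$-valued vectors with at most $m$ nonzero entries, giving at most $(2Q+1)^{2m}\le e^{6Mm}$ pairs. For each pair, the sum is a combination of independent signs whose squared coefficients total at most $2m^2$. It exceeds $\eta m^2$ with probability at most $e^{-\eta^2m^2/4}=e^{-9Mm}$. Thus (G2) also fails with probability less than $1/2$. ∎

Fix such a graph. Examples are vertices, models are sets $J\subseteq[Q]$ with $|J|\le M$, and triggers are arbitrary sets $V\subseteq[Q]$. Define

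$$v(t)=\begin{cases}1,&0\le t\le s,\\ 2-\ln t/\ell,&s\le t\le s^2,\\ 0,&t\ge s^2,\end{cases}$$

and

$$L(J,V,z)=\mathbf 1[z\in V\setminus J]\;v(|J\cap V|)\;v(|\Gamma(z)\cap V|).$$

The function $v$ is nonincreasing and satisfies

$$\big(v(t)-v(t')\big)_+\le\frac1\ell\ln\left(1+\frac{t'}{\max\{t,s\}}\right). \tag{6}$$

We establish three properties of this problem and then rescale its loss.

#### A.3.2 Fixed triggers are easy

**Lemma 3.** *The problem has an $(r,5r^{-1/2})$-oblivious algorithm, and $u(r)\le3r^{-1/4}$.*

*Proof.* Output the set $J$ of sampled vertices, and fix $V$. A fresh point has positive loss only if it lies in $V\setminus J$ and $|J\cap V|<s^2$.

Among $r+1$ examples, call a position special if it satisfies this condition when the other $r$ examples form $J$. Special positions carry distinct points of $V$. If one exists, the whole sample contains fewer than $s^2+1$ distinct points of $V$. By exchangeability, the expected loss is at most $(s^2+1)/(r+1)\le5r^{-1/2}$.

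For the second claim, put $h(z)=\mathbf 1[z\in V]v(|\Gamma(z)\cap V|)$. Every nonzero loss function for this trigger is a multiple, by a number in $[0,1]$, of $h-h\mathbf 1_Y$ for some $Y$ with $|Y|<s^2$. Its deviation is therefore at most

$$|\mathbb E_Dh-\mathbb E_Sh|+s\|D-S\|_2.$$

The expectation of this bound is at most $(1+s)/\sqrt r\le3r^{-1/4}$. ∎

#### A.3.3 Adaptive triggers defeat every algorithm

**Lemma 4.** *For every algorithm using $n$ examples, some $D$ has $\mathrm{OPT}(D)=0$ and adaptive risk at least $1/2$.*

*Proof.* Choose $(g_1,\dots,g_M)$ uniformly among tuples of distinct, pairwise nonadjacent vertices. Let $D$ be uniform on the resulting set $G$. The model $J=G$ has zero risk.

Generate the sample by drawing indices in $[M]$ independently of the tuple, and condition on these indices. By exchangeability, we may assume that the observed vertices are $g_1,\dots,g_j$, where $j\le n$.

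By (G1), the number of completions of any such tuple of length $i$ is within a factor $2^{M-i}$ of $\prod_{l=i}^{M-1}Q2^{-l}$. For every vertex $z$, it follows that

$$\Pr[g_{j+1}=z\mid g_1,\dots,g_j]\le\frac{2^{M-j-1}\,2^{M-j}}{Q2^{-j}}\le4^{-M}.$$

The same holds at every unobserved position.

Let the attacker choose $V=\{g_{j+1},\dots,g_M\}$. A model $J$ drawn from the algorithm's output is conditionally independent of $V$ given the observations. Hence $\Pr[J\cap V\ne\emptyset]\le M^24^{-M}$. If $J\cap V=\emptyset$, the loss equals one throughout $V$, because $V$ contains no edges.

Since $D(V)\ge3/4$, the risk averaged over $G$ is at least $\frac34(1-M^24^{-M})\ge\frac12$. Some $G$ attains this bound. ∎

#### A.3.4 Every ensemble can be audited

**Lemma 5.** *There is a universal $C$ such that $a(b)\le C/\Lambda$.*

*Proof.* If $\rho\ge k$, then $\Lambda\le2$ and the bound $a(b)\le1$ suffices. Assume $\rho<k$, so that $s=k^{1/4}$. Condition (2) gives $\lceil\ell\rceil\le\sqrt\rho/4$, and therefore

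$$b\ge s^4>\rho,\qquad \ell^8\le m/b\le\rho^5,\qquad \eta\le6\ell^{-4},\qquad \frac1\Lambda\ge\frac{\ln\rho}{8\ell}. \tag{7}$$

Fix $p$ and $D$, and draw $T=(z_1,\dots,z_b)\sim D^b$. It suffices to prove

$$\mathbb E R_T(p)\le R_D(p)+O(\ln\rho/\ell).$$

Call a vertex *heavy* if its mass under $D$ exceeds $1/m$, and *light* otherwise. The set $B$ of heavy vertices has size at most $m$.

**Step (I): Light Vertices.** We use a four-cycle estimate, as in Chung, Graham and Wilson (1989). Define a symmetric $b\times b$ matrix by $\Xi_{ij}=\omega(z_i,z_j)$ when both vertices are light, and $\Xi_{ij}=0$ otherwise.

Consider $\mathbb E[\Xi_{12}\Xi_{23}\Xi_{34}\Xi_{41}]$. Condition on $z_3,z_4$ and apply (G2) with

$$f(z)=mD(z)\mathbf 1[z\notin B]\,\omega(z_4,z),\qquad g(x)=mD(x)\mathbf 1[x\notin B]\,\omega(x,z_3).$$

This bounds the expectation by $\eta$. At most $6b^3$ index quadruples contain a repetition, so

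$$\mathbb E\|\Xi\|^4\le\mathbb E\operatorname{tr}\Xi^4\le\eta b^4+6b^3.$$

For a trigger $V$, let $V_0$ be the set of light sampled vertices with positive loss. Each lies in $V$ and has fewer than $s^2$ neighbors in $V$. Choose one sample position for each vertex of $V_0$. The quadratic form of $\Xi$ on their indicator vector is at least $|V_0|(|V_0|-1-2s^2)$. Thus $|V_0|\le\|\Xi\|+2s^2+1$.

Let $Z$ count the positions that repeat an earlier light vertex, so $\mathbb EZ\le b^2/m$. For every $V$, light vertices contribute at most

$$E_T:=\frac{\|\Xi\|+2s^2+1+Z}{b}$$

to $H_T(p,V)$. By (7), $\mathbb EE_T=O(1/\ell)$.

Deleting vertices from $V$ cannot decrease the loss at a vertex that remains in $V$. Consequently,

$$R_T(p)\le E_T+\max_{V\subseteq B,\ |V|\le b}H_T(p,V). \tag{8}$$

**Step (II): Containers.** We replace each trigger in (8) by a set described through a small subsample of it. This follows the fingerprint and container idea (Kleitman and Winston, 1982; Balogh et al., 2015; Saxton and Thomason, 2015) and related sampling arguments in property testing (Goldreich et al., 1998).

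Let $\pi$ be the sum of two laws on subsets of $[Q]$: the law of $J\sim p$ and the law of $\Gamma(z)$ for $z\sim D$. Its total mass is two. Put $\kappa=\rho^7$. For $F\subseteq B$, define

$$e_F(Y)=s(1+|Y\cap F|),\qquad c_F(x)=\int\frac{\mathbf 1[x\in Y]}{e_F(Y)}\,d\pi(Y),$$

$$C_F=\{x\in B:\ c_F(x)\le\kappa D(x)\},$$

and

$$\phi_F(z)=\mathbf 1[z\in C_F]\;v\big(e_F(\Gamma(z))\big)\;\mathbb E_{J\sim p}\big[\mathbf 1[z\notin J]\,v(e_F(J))\big].$$

For fixed $F$, none of these objects depends on $T$. By construction,

$$\int\frac{|Y\cap C_F|}{e_F(Y)}\,d\pi(Y)=\sum_{x\in C_F}c_F(x)\le\kappa.$$

For numbers in $[0,1]$, we have $xy-x'y'\le(x-x')_++(y-y')_+$. Combining this with (6) and Jensen's inequality gives

$$\begin{aligned}\mathbb E_D\phi_F&\le H_D(p,C_F)+\frac1\ell\int\ln\left(1+\frac{|Y\cap C_F|}{e_F(Y)}\right)d\pi(Y)\\&\le R_D(p)+\frac{2\ln(1+\kappa)}\ell.\end{aligned} \tag{9}$$

**Step (III): Every Trigger Has a Small Fingerprint.** Fix $T$ and $V\subseteq B$ with $|V|\le b$. Form $F$ by keeping each vertex of $V$ independently with probability $1/s$. If $t=|Y\cap V|$, then

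$$\mathbb E_Fe_F(Y)=s+t,\qquad \mathbb E_F\frac{t}{e_F(Y)}\le1. \tag{10}$$

The second inequality uses $\mathbb E[1/(1+\mathrm{Bin}(t,1/s))]\le s/(t+1)$.

By (6), the first part of (10), and Jensen's inequality,

$$\mathbb E_F\big(v(|Y\cap V|)-v(e_F(Y))\big)_+\le\frac{\ln3}\ell.$$

Apply this to both $v$-factors of the loss. We obtain

$$H_T(p,V)\le\mathbb E_F\mathbb E_{z\sim T}\phi_F(z)+\mathbb E_F\,T(V\setminus C_F)+\frac{2\ln3}\ell. \tag{11}$$

Every $x\in V\setminus C_F$ has $D(x)<c_F(x)/\kappa$. The second part of (10) therefore gives

$$\mathbb E_FD(V\setminus C_F)\le\frac1\kappa\,\mathbb E_F\int\frac{|Y\cap V|}{e_F(Y)}\,d\pi(Y)\le\frac2\kappa.$$

Let $\chi=\sum_{x\in B}T(x)^2/D(x)$. By Cauchy–Schwarz, $\mathbb E_FT(V\setminus C_F)\le\sqrt{2\chi/\kappa}$.

Let $\mathcal F$ consist of the subsets of $B$ of size at most $b/\sqrt s$. Markov's inequality gives $\Pr[F\notin\mathcal F]\le s^{-1/2}$. Substituting into (11) and (8),

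$$R_T(p)\le\max_{F\in\mathcal F}\mathbb E_{z\sim T}\phi_F(z)+E_T+\frac1{\sqrt s}+\sqrt{\frac{2\chi}\kappa}+\frac{2\ln3}\ell. \tag{12}$$

**Step (IV): Counting Fingerprints.** We have $\mathbb E\chi\le1+m/b$. By (7) and Step (I), the last four terms of (12) have total expectation $O(1/\ell)$. Also,

$$\ln|\mathcal F|\le\frac b{\sqrt s}\ln\frac{em\sqrt s}b=O\left(\frac{b\ell}{\sqrt s}\right).$$

The functions $\phi_F$ take values in $[0,1]$ and do not depend on $T$. Hoeffding's maximal inequality gives

$$\mathbb E\max_{F\in\mathcal F}\big(\mathbb E_{z\sim T}\phi_F(z)-\mathbb E_D\phi_F\big)\le\sqrt{\frac{\ln|\mathcal F|}{2b}}=O\big(\sqrt\ell\,s^{-1/4}\big)=O(1/\ell).$$

Together with (9) and (12), this proves $\mathbb E R_T(p)\le R_D(p)+O(\ln\rho/\ell)$. ∎

**Proof of Theorem 3.** Multiply the loss by $\tau=\min\{1/5,\Lambda a/C\}$. Lemma 3 gives the first assertion and Lemma 5 gives the second. Lemma 4 gives risk at least $\tau/2\ge c\min\{1,\Lambda a\}$, which is the third. ∎

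### A.4 Bound Under Separate Uniform Convergence

Let $J$ be a uniformly random ordered half of $S$, let $J^c$ be the other half, and put $p_J=A(J)$. Since $H_{J^c}-H_J=2(H_S-H_J)$, every $\delta$ satisfies

$$H_D(p_J,\delta)\le R_J(p_J)+2\sup_\theta\big(H_S-H_J\big)(\theta,\delta)+\sup_{\delta'}\big(H_D-H_{J^c}\big)(p_J,\delta').$$

Average over $J$. For every fixed $S$ and $\delta$, Lemma 1 bounds the average of the middle term by $2u(r)$. The other two terms do not depend on $\delta$, so we may take the supremum over $\delta$ and then the expectation over $S$.

The left side becomes $\mathbb E R_D(\mathrm{Bag}_A(S))$. The first term on the right has expectation at most $\mathrm{OPT}(D)+\bar a(r)+\xi$. The last has expectation at most $\bar a(r)$, by independence of the two halves and convexity in the ensemble. This proves Theorem 4. ∎
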